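# Bayesian Inference in Treewidth-Bounded Graphical Models Without Exact Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenkrantz, Marathe, Ravi and Vullikanti showed that inference in a Bayesian network takes polynomial time if the unmoralized graph has bounded treewidth $k$ and every conditional probability table (CPT) is $r$-symmetric for a fixed $r$. We show that randomized inference with arbitrarily small relative error needs the symmetry to hold only up to a polynomial factor. Call a CPT *$(S,C)$-symmetric* if a given additive score of the parents, with values in $\{0,\dots,S-1\}$, determines its entries up to a factor $C$. Given a Boolean network with such CPTs and a tree decomposition of width $k$, we estimate the probability of any observation with relative error $\varepsilon$ in expected time $(2CS)^{k+1}\varepsilon^{-2}$ times a fixed polynomial. The case $S=1$ covers arbitrary CPTs whose entries are bounded away from 0 and 1. For $n$ nodes, fixed $k$ and symmetric CPTs, we also reduce the cost of exact inference from $O(n^{2k+3})$ to $O(n^{k+1})$ arithmetic operations. Exact inference is #P-hard for every $C>1$, even on trees, and no algorithm that sees the CPTs only by evaluating them can lower the exponent of $CS$ below $k-1$.

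## 1 INTRODUCTION

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph $G(V,E)$ and one conditional probability table (CPT) per node. The basic computational task is to find the probability of an observation, since conditional probabilities are ratios of two such quantities. For general BNs, both the exact and the approximate versions of this task are intractable (Cooper, 1990; Dagum and Luby, 1993).

The junction tree algorithm of Lauritzen and Spiegelhalter (1988) is efficient when the moralized graph has small treewidth, which rules out nodes with many parents. Rosenkrantz et al. (2014) admitted such nodes. They bound only the treewidth $k$ of the unmoralized graph, and require each CPT to be *$r$-symmetric*: the parents fall into $r$ classes, and only the number of 1's in each class matters. For $r=1$ and $n$ nodes, their algorithm takes $O(n^{2k+3})$ steps.

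Exact symmetry is a fragile hypothesis. A CPT may depend mainly on how many parents are active, and also somewhat on which ones. One can replace such a CPT by a nearby symmetric one, but the errors multiply over the nodes. A constant factor in each CPT can change the answer by a factor exponential in $n$.

**Our Contributions:** We show that the cost of asymmetry compounds only over the $k+1$ nodes of a single bag. We consider $(S,C)$-symmetric CPTs, whose entries are determined up to a factor $C$ by a given additive score with values in $\{0,\dots,S-1\}$. Within that factor the CPT is arbitrary, and it is accessed only by evaluation. Our main result (Theorem 3.6) is a randomized algorithm that estimates the probability of any observation, however unlikely, with relative error $\varepsilon$. For Boolean variables and a given decomposition of width $k$, its expected time is

$$(2CS)^{k+1}\,\varepsilon^{-2}\,\mathrm{poly}(n,p),$$

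where $p$ is the bit precision and the degree of the polynomial is an absolute constant. Three cases are of particular interest.

1. For fixed $k$ and $r$, we get a fully polynomial randomized approximation scheme whenever each CPT is entrywise within a factor $\mathrm{poly}(n)$ of an $r$-symmetric CPT with known classes.
2. If all entries lie in $[\delta,1-\delta]$, no symmetry is needed, and the time is $(2/\delta)^{k+1}\varepsilon^{-2}\mathrm{poly}(n,p)$. The treewidth no longer appears in the exponent of $n$.
3. If $C=1$, the output is exact, so the theorem of Rosenkrantz et al. on the probability of an observation is a special case. Here we also give a deterministic algorithm, which uses $O(n^{r(k+1)})$ arithmetic operations for $r$-symmetric CPTs and fixed $k$ and $r$ (Theorem 3.9).

We complement these algorithms with lower bounds. For every $C>1$, exact inference is #P-hard on trees. For algorithms that access the CPTs only by evaluation, randomization is necessary, and neither the exponent of $C$ nor that of $S$ can be reduced by more than 2. The bounds on evaluations use no complexity assumption.

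Section 2 gives definitions and reviews earlier work. Section 3 develops the algorithms, Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2 DEFINITIONS AND PREVIOUS WORK

### 2.1 BAYESIAN NETWORKS

All variables are Boolean, $n=|V|$, and $\mathcal P(v)$ is the set of parents of $v$. A **configuration** of a set of nodes gives each of them a value. The entry $T_v(b\mid y)$ of the CPT of $v$ is the probability that $v=b$ when $\mathcal P(v)$ has configuration $y$. A configuration $x$ of $V$ has probability $\prod_v T_v(x_v\mid x_{\mathcal P(v)})$. An **observation** $c_O$ is a configuration of a set $O\subseteq V$.

**Definition 2.1** *The* PROB *problem asks for $Z=\Pr\{c_O\}$. The* INF *problem asks for $\Pr\{v=1\mid c_O\}$, where $v$ is a given node and $Z>0$. An **$\varepsilon$-estimate** of a number $z\ge0$, for $0<\varepsilon<1$, is a random number that lies in $[(1-\varepsilon)z,(1+\varepsilon)z]$ with probability at least $3/4$.*

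A CPT may be too large to list. We therefore access it by **queries**: a query names $v$ and $y$ and returns $T_v(1\mid y)$. Time bounds charge one step for answering a query. If the CPTs are given by circuits, each query costs one circuit evaluation.

For each $v$, the input includes a positive integer $D_v$ such that $D_vT_v$ is integer-valued. Every number in the input, including $\varepsilon$, is rational with numerator and denominator at most $2^p$. Put $D=\prod_vD_v$. Let $\varphi_v(x)=0$ if $v\in O$ and $x_v\ne c_O(v)$, and let $\varphi_v(x)=D_vT_v(x_v\mid x_{\mathcal P(v)})$ otherwise. Then

$$Z=\frac1D\sum_{x\in\{0,1\}^V}\ \prod_{v\in V}\varphi_v(x).\tag{1}$$

### 2.2 TREE DECOMPOSITIONS

**Definition 2.2** *A **tree decomposition** of $G$ is a tree whose nodes $i$ carry **bags** $X_i\subseteq V$, such that the two ends of each edge share a bag, and the bags containing any one node of $G$ form a nonempty subtree. Its **width** is $\max_i|X_i|-1$. The **treewidth** of $G$ is the least possible width.*

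Edge directions are ignored, and $G$ is never moralized. We assume that a decomposition of width $k\ge1$ with $O(n)$ tree nodes is part of the input. A graph with such a decomposition has at most $kn$ edges.

### 2.3 APPROXIMATELY SYMMETRIC CPTs

**Definition 2.3** *A **score** at $v$ is a function $s_v(y)=\sum_{u\in\mathcal P(v)}a_{uv}(y_u)$, where all $a_{uv}(0)$ and $a_{uv}(1)$ are nonnegative integers. For $C\ge1$, the CPT $T_v$ is **$(S,C)$-symmetric** if there is a score with values in $\{0,\dots,S-1\}$ such that*

$$s_v(y)=s_v(y')\quad\Longrightarrow\quad T_v(b\mid y)\le C\,T_v(b\mid y')\quad\text{for } b=0,1.\tag{2}$$

The input specifies a score and parameters $(S_v,C_v)$ for each node. Entries may be zero or exponentially small.

**Example 1:** Consider an $r$-symmetric CPT with classes of sizes $q_1,\dots,q_r$. For a parent $u$ in class $j$, put $a_{uv}(b)=b\prod_{h<j}(q_h+1)$. The score encodes the $r$ counts, so the CPT is $(S,1)$-symmetric with $S=\prod_j(q_j+1)\le n^r$. Any CPT whose entries are within a factor $\rho$ of this one is $(S,\rho^2)$-symmetric. Only the classes are needed to write down the score. □

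**Example 2:** Any CPT with entries in $[\delta,1-\delta]$ is $(1,1/\delta)$-symmetric, with the zero score. □

**Example 3:** Suppose $v$ has $q$ parents and its log-odds differ by at most $\gamma$ from a known function $\theta+\sum_uw_uy_u$. Round each $qw_u$ to the nearest integer $w'_u$, and put $a_{uv}(b)=w'_ub+\max(0,-w'_u)$. Equal scores then give log-odds within $2\gamma+1/2$ of each other. The logarithm of the logistic function is 1-Lipschitz, so we may take $C=e^{2\gamma+1/2}$ and $S\le1+q/2+q\sum_u|w_u|$. Thus logistic CPTs with polynomially bounded weights are covered, even with an arbitrary bounded interaction term. □

### 2.4 OTHER RELATED WORK

The closest work is Rosenkrantz et al. (2014), from which we take the idea of indexing a dynamic program by *signatures* of partial counts. For Boolean constraints that have few subfunctions under every partition of their variables, de Colnet et al. (2024) count models exactly on bounded incidence treewidth. An $(S,C)$-symmetric CPT can have exponentially many subfunctions for any $C>1$.

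Fast convolution at the joins of a tree decomposition is developed by van Rooij (2020). Marx et al. (2021) use it to count subgraphs with prescribed degrees at most $M$ in time $(M+1)^kn^{O(1)}$. Savicky and Vomlel (2007) replace a CPT by a sum of rank-one terms. Either technique leads to an exponent $k+O(1)$ for exactly symmetric CPTs. Theorem 3.9 uses the second, and adds only an accounting that gives $k+1$ with no further polynomial factor.

For nearly symmetric factors, Luttermann et al. (2026) bound the error caused by symmetrizing them, and Van den Broeck and Niepert (2015) use approximate symmetries to propose Metropolis–Hastings moves. Our algorithm instead reaches any requested accuracy, for the original model, within a proved time bound. For CPTs bounded away from 0 and 1, Dagum and Luby (1997) obtain relative approximations on arbitrary graphs, with a time bound exponential in the number of observed nodes. Ours is exponential in the treewidth and allows any number of observed nodes.

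Passing samples along a tree goes back at least to Koller et al. (1999). Our algorithm is a stratified form of divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017; Kuntz et al., 2024). Relative variance that grows linearly with the number of steps is known for particle filters under mixing assumptions (Cérou et al., 2011). Keeping an estimate and a set of samples for each state of a dynamic program is central to Arenas et al. (2021). Feng and Jin (2025) combine fast convolution with sampling to count knapsack solutions, and our Lemma 3.4 adapts the witness isolation method of Seidel (1995). What we add is that stratifying by signatures bounds the variance in terms of a single bag, and that all strata can be sampled together in nearly linear time. To our knowledge, neither part of Corollary 3.7 was previously known.

## 3 POLYNOMIAL TIME ALGORITHMS FOR TREEWIDTH-BOUNDED BNs WITH APPROXIMATELY SYMMETRIC CPTs

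### 3.1 OVERVIEW

Under exact symmetry, two partial configurations with the same signature are interchangeable, so it suffices to store their total weight. Under Definition 2.3 they are no longer interchangeable. However, only the CPTs of the current bag can tell them apart, and these do so by a factor of at most $C^{k+1}$. A moderate number of random representatives of each signature can therefore stand in for all the others.

### 3.2 NOTES ON TREE DECOMPOSITION

In polynomial time, the decomposition can be made **nice**, with every new bag contained in an old one (Cygan et al., 2015, Section 7.2). The tree is then rooted, and the root and the leaves have empty bags. Every nonleaf node $i$ has one of three types.

- An **introduce** node has one child $j$, and $X_i$ is $X_j$ with one node added.
- A **forget** node has one child $j$, and $X_i$ is $X_j$ with one node removed.
- A **join** node has two children $j,j'$, and $X_i=X_j=X_{j'}$.

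The set $H_i$ of **hidden** nodes consists of the nodes of $G$ that occur in a bag below $i$ but not in $X_i$. A hidden node occurs only in bags below $i$. This gives two facts.

**(F1)** Every neighbor of a node in $H_i$ lies in $H_i\cup X_i$.

**(F2)** If $i\ne j$ and neither is an ancestor of the other, then $H_i$ is disjoint from $H_j\cup X_j$.

There are exactly $n$ forget nodes. If a child of a join has no hidden nodes, we delete its subtree and suppress the join. Every remaining join unites two disjoint nonempty hidden sets, so there are fewer than $n$ joins.

### 3.3 CONFIGURATIONS AND SIGNATURES

**Definition 3.1** *The **signature** of a configuration $\beta$ of $H_i$ is the vector*

$$\mathrm{sig}_i(\beta)=\Big(\sum_{u\in\mathcal P(w)\cap H_i}a_{uw}(\beta_u)\Big)_{w\in X_i}.$$

*A **cell** of $i$ is a pair $(\alpha,\sigma)$, where $\alpha$ is a configuration of $X_i$ and $\sigma\in\prod_{w\in X_i}\{0,\dots,S_w-1\}$. The pair $(\alpha,\beta)$ **belongs to** the cell $(\alpha,\mathrm{sig}_i(\beta))$.*

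Every signature lies in the stated range, because the terms of a score are nonnegative. Define

$$L_i=\prod_{w\in X_i}S_w,\qquad K_i=\prod_{w\in X_i}C_w,\qquad M_i=\left\lceil\frac{16nK_i}{\varepsilon^2}\right\rceil,\qquad \Lambda=\max_i\prod_{w\in X_i}2C_wS_w .$$

Node $i$ has $2^{|X_i|}L_i$ cells, and

$$2^{|X_i|}L_iM_i\le17n\Lambda/\varepsilon^2.\tag{3}$$

### 3.4 ALGORITHM FOR THE PROB PROBLEM

#### 3.4.1 Information Maintained by the Algorithm

For each cell $(\alpha,\sigma)$ of $i$, the algorithm stores a rational **mass** $W_i[\alpha,\sigma]\ge0$. If the mass is positive, it also stores a list of $m_i\le M_i$ **samples**. These are configurations of $H_i$ with signature $\sigma$, and repetitions are allowed.

The table represents a function $\mu_i$, obtained by sharing the mass of each cell equally among the entries of its list. If $(\alpha,\beta)$ belongs to cell $c$, then

$$\mu_i(\alpha,\beta)=W_i[c]\cdot\frac{\text{number of occurrences of }\beta\text{ in the list of }c}{m_i}.$$

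We also regard $\mu_i$ as a function of a full configuration $x$. It depends only on the values of $X_i\cup H_i$.

#### 3.4.2 Description of the Algorithm

Tree nodes are processed one at a time, children first. Each has a **target** function, defined from the tables of its children:

$$\nu_i=\begin{cases}1&\text{at a leaf,}\\ \mu_j&\text{at an introduce node,}\\ \mu_j\,\varphi_v&\text{at a node that forgets }v,\\ \mu_j\,\mu_{j'}&\text{at a join node.}\end{cases}$$

The target depends only on $X_i\cup H_i$; at a forget node this follows from (F1). At leaves and introduce nodes we will have $\mu_i=\nu_i$. At forget and join nodes we set $m_i=M_i$ and ensure the following property.

**(R)** *For each cell $c=(\alpha,\sigma)$, the mass $W_i[c]$ is the sum of $\nu_i$ over the pairs belonging to $c$. If the mass is positive then, conditioned on all earlier steps, the list of $c$ consists of $M_i$ independent draws. Each draw equals a given $\beta$ of signature $\sigma$ with probability $\nu_i(\alpha,\beta)/W_i[c]$.*

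The lists of different cells are allowed to be dependent. The fast implementation of Part 3 needs this freedom.

**Part 1: Leaves and introduce nodes.** A leaf has one cell, with mass 1 and a single empty sample. A node $v$ introduced at $i$ has no parent in $H_i=H_j$, by (F1) for $j$. We copy each cell of $j$, with its list, once for each value of $v$, and set the signature coordinate of $v$ to 0. All other cells get mass 0.

**Part 2: Forget nodes.** Suppose $i$ forgets $v$. For every cell $(\alpha',\sigma')$ of $j$ with positive mass and every entry $\beta'$ of its list, create an item $(\alpha',\beta')$ of weight

$$W_j[\alpha',\sigma']\;\varphi_v(\alpha',\beta')/m_j .$$

This takes one query. Move the value of $v$ from $\alpha'$ to $\beta'$, and put the item in the cell of $i$ to which it now belongs. The mass of a cell is the total weight of its items. If that is positive, form the list by $M_i$ independent draws from these items, in proportion to their weights. Property (R) holds by construction.

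**Part 3: Join nodes.** Here $H_i$ is the disjoint union of $H_j$ and $H_{j'}$, and signatures add. Put

$$W_i[\alpha,\sigma]=\sum_{\tau+\tau'=\sigma}W_j[\alpha,\tau]\;W_{j'}[\alpha,\tau'].\tag{4}$$

To draw a sample for a cell of positive mass, choose $(\tau,\tau')$ with probability proportional to its term in (4). Then concatenate a uniformly chosen sample of cell $(\alpha,\tau)$ of $j$ with an independently and uniformly chosen sample of cell $(\alpha,\tau')$ of $j'$. A configuration $(\beta,\beta')$ of signature $\sigma$ is obtained with probability $\mu_j(\alpha,\beta)\mu_{j'}(\alpha,\beta')/W_i[\alpha,\sigma]$. Hence $M_i$ independent repetitions give (R).

**Part 4: The root.** The root has a single cell. The output $\hat Z$ is its mass divided by $D$.

#### 3.4.3 Error Analysis

After $t$ tree nodes have been processed, let $F_t$ be the set of processed nodes that have no processed parent. No member of $F_t$ is an ancestor of another. Let $U_t=V\setminus\bigcup_{j\in F_t}H_j$, and define

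$$Z_t=\frac1D\sum_{x\in\{0,1\}^V}\ \prod_{j\in F_t}\mu_j(x)\prod_{v\in U_t}\varphi_v(x).$$

This is the answer we would get by finishing the computation exactly from the current tables. By (1), $Z_0=Z$. The last $Z_t$ is $\hat Z$.

Suppose step $t$ processes $i$. For configurations $\alpha$ of $X_i$ and $\beta$ of $H_i$, put

$$g(\alpha,\beta)=\frac1D\sum_{x\text{ extending }(\alpha,\beta)}\ \prod_{j\in F_t\setminus\{i\}}\mu_j(x)\prod_{v\in U_t}\varphi_v(x).$$

The function $g$ is nonnegative and is determined by the first $t-1$ steps. The factors of $Z_{t-1}$ that are missing from $g$ are the functions $\mu$ of the children of $i$, together with $\varphi_v$ if $i$ forgets $v$. Their product is $\nu_i$. Therefore

$$Z_{t-1}=\sum_{\alpha,\beta}\nu_i(\alpha,\beta)\,g(\alpha,\beta),\qquad Z_t=\sum_{\alpha,\beta}\mu_i(\alpha,\beta)\,g(\alpha,\beta).\tag{5}$$

**Lemma 3.2** *If $\mathrm{sig}_i(\beta)=\mathrm{sig}_i(\beta')$, then $g(\alpha,\beta)\le K_i\,g(\alpha,\beta')$, whatever the outcome of the earlier steps.*

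**Proof:** Pair each $x$ extending $(\alpha,\beta)$ with the configuration $x'$ obtained by replacing $\beta$ with $\beta'$. We compare the two terms factor by factor.

For $j\in F_t\setminus\{i\}$, fact (F2) gives $\mu_j(x)=\mu_j(x')$. A node $v\in U_t\setminus X_i$ is outside $H_i$ and, by (F1), has no parent in $H_i$. So $\varphi_v(x)=\varphi_v(x')$.

A node $v\in X_i$ has the same value in $x$ and $x'$. It also has the same score, since its parents in $H_i$ contribute equal totals and its other parents are unchanged. So (2) gives $\varphi_v(x)\le C_v\varphi_v(x')$. Multiplying these relations and summing over $x$ proves the lemma. ■

**Lemma 3.3** *We have $\mathbb E\hat Z=Z$ and $\mathrm{Var}\,\hat Z\le\varepsilon^2Z^2/4$. If all $C_v=1$, then $\hat Z=Z$.*

**Proof:** At a leaf or introduce node, $Z_t=Z_{t-1}$ by (5). Consider a forget or join step, and condition on all earlier steps.

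For a cell $c$ of positive mass, let $\xi_c$ be the value of $g$ at one draw from that cell. By Lemma 3.2, every possible value of $\xi_c$ is at most $K_i\mathbb E\xi_c$. Hence $\mathbb E\xi_c^2\le K_i(\mathbb E\xi_c)^2$, and so $\mathrm{Var}\,\xi_c\le(K_i-1)(\mathbb E\xi_c)^2$.

By (5) and (R), $Z_t=\sum_cY_c$, where $Y_c$ is $W_i[c]$ times the average of $M_i$ independent copies of $\xi_c$. Moreover, $\sum_c\mathbb EY_c=Z_{t-1}$. Standard deviation is subadditive under arbitrary dependence, so

$$\mathrm{sd}(Z_t)\le\sum_c\mathrm{sd}(Y_c)\le\sqrt{\frac{K_i-1}{M_i}}\ \sum_c\mathbb EY_c=\sqrt{\frac{K_i-1}{M_i}}\;Z_{t-1}.\tag{6}$$

Removing the conditioning gives $\mathbb EZ_t=\mathbb EZ_{t-1}$ and $\mathbb EZ_t^2\le(1+\varepsilon^2/(16n))\,\mathbb EZ_{t-1}^2$. There are at most $2n$ such steps. Thus $\mathbb E\hat Z=Z$ and

$$\mathbb E\hat Z^2\le e^{\varepsilon^2/8}Z^2\le(1+\varepsilon^2/4)Z^2.$$

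If all $C_v=1$, the right side of (6) is zero at every step. ■

#### 3.4.4 Running Time Analysis

Carrying out Part 3 separately for each cell would examine about $L_i^2$ pairs for each $\alpha$, doubling the exponent of $S$. The next lemma serves all signatures together. Entries outside the index range of a vector are taken to be 0.

**Lemma 3.4** *Let $A$ and $B$ be vectors of nonnegative $\lambda$-bit integers indexed by $\{0,\dots,L-1\}$, and let $W_s=\sum_aA_aB_{s-a}$. In expected time $L\cdot\mathrm{poly}(\lambda,\log 2L)$, one can compute $W$ and, for every $s$ with $W_s>0$, a random index $I_s$ with $\Pr\{I_s=a\}=A_aB_{s-a}/W_s$. The indices for different $s$ may be dependent.*

**Proof:** Fast integer multiplication computes a convolution exactly within the stated bound.

First let $A$ and $B$ be 0/1 vectors. Call $a$ a *witness* for $s$ if $A_a=B_{s-a}=1$. A *trial* chooses $h$ uniformly from $\{1,\dots,\lceil\log_2L\rceil+1\}$. It forms $A'$ by keeping each 1 of $A$ independently with probability $2^{-h}$, and convolves both $A'$ and $(aA'_a)_a$ with $B$. Wherever the first convolution equals 1, exactly one witness has survived, and the second convolution names it.

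Let $I_s$ be the witness named by the first trial that succeeds in this way for $s$. All witnesses for $s$ are treated alike, so $I_s$ is uniform among them. If there are $w\ge1$ witnesses and $h=\lceil\log_2w\rceil+1$, the success probability is

$$w2^{-h}(1-2^{-h})^{w-1}\ge\tfrac14\cdot\tfrac12 .$$

Each trial therefore succeeds for $s$ with probability $\Omega(1/\log2L)$. There are fewer than $2L$ values of $s$. By a union bound, all are served after an expected $O(\log^22L)$ trials.

In general, write $A=\sum_e2^eA^{(e)}$ and $B=\sum_f2^fB^{(f)}$ with 0/1 vectors, and run the procedure above on all $\lambda^2$ pairs. For each $s$, use fresh randomness to choose $(e,f)$ with probability $2^{e+f}(A^{(e)}*B^{(f)})_s/W_s$, and return the witness found for that pair. Index $a$ is returned with probability

$$\sum_{e,f}2^{e+f}A^{(e)}_aB^{(f)}_{s-a}\big/W_s=A_aB_{s-a}/W_s .$$

Choices with rational probabilities are made exactly from fair bits by rejection. ■

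**Lemma 3.5** *The algorithm makes at most $17n^2\Lambda/\varepsilon^2$ queries and can be implemented in expected time $\Lambda\varepsilon^{-2}\mathrm{poly}(n,p)$.*

**Proof:** By (3), each table holds at most $17n\Lambda/\varepsilon^2$ samples. Each of the $n$ forget steps makes one query per sample of its child, and no other step makes queries.

We next bound the sizes of the numbers. By induction on the tree, $\sum_\sigma W_i[\alpha,\sigma]\le\prod_{v\in H_i}2D_v$ for every $\alpha$. Also by induction, the masses of $i$ have a common denominator, namely the product of the divisors $m_j$ used at the forget steps in the subtree of $i$. Since $\log M_j=O(np)$, all masses can be stored as integers of $\mathrm{poly}(n,p)$ bits over this denominator.

Parts 1 and 2 then cost $\mathrm{poly}(n,p)$ per cell or sample, using prefix sums and binary search for the draws.

For Part 3, fix $\alpha$, and encode signatures as integers in $\{0,\dots,L_i-1\}$ in mixed radix with bases $S_w$. If $\tau$ and $\tau'$ have positive mass, then $\tau+\tau'$ is the signature of an actual configuration of $H_i$. Adding their codes therefore causes no carry, and (4) is an ordinary convolution. One call to Lemma 3.4 supplies a pair $(\tau,\tau')$, correctly distributed, for every $\sigma$ of positive mass. We make $M_i$ independent calls, so the draws within each cell are independent, as (R) requires. The expected cost over all $\alpha$ is $2^{|X_i|}M_iL_i\,\mathrm{poly}(n,p)$, and (3) applies again. ■

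Chebyshev's inequality and Lemmas 3.3 and 3.5 give our main result.

**Theorem 3.6** *Let a Boolean BN be given with a tree decomposition of width $k$, query access to its CPTs, and scores under which every CPT is $(S,C)$-symmetric. For any observation $c_O$, an unbiased $\varepsilon$-estimate of $\Pr\{c_O\}$ can be computed with at most $17n^2(2CS)^{k+1}/\varepsilon^2$ queries and in expected time*

$$(2CS)^{k+1}\,\varepsilon^{-2}\,\mathrm{poly}(n,p).$$

*If the parameters vary from node to node, $(2CS)^{k+1}$ can be replaced by $\max_i\prod_{v\in X_i}2C_vS_v$. If all $C_v=1$, the output is exact.* ■

### 3.5 CONSEQUENCES AND EXTENSIONS

The median of $O(\log(1/\eta))$ independent runs fails with probability at most $\eta$. For INF, estimate $\Pr\{v=1\wedge c_O\}$ and $\Pr\{c_O\}$, each with relative error $\varepsilon/3$ and failure probability $1/8$. The quotient is an $\varepsilon$-estimate. Examples 1 and 2 now give the following.

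**Corollary 3.7** *Given a Boolean BN and a decomposition of width $k$, $\varepsilon$-estimates for* PROB *and* INF *can be computed in expected time*

*(a) $(2\rho^2n^r)^{k+1}\varepsilon^{-2}\mathrm{poly}(n,p)$, if each CPT is entrywise within a factor $\rho$ of an $r$-symmetric CPT whose classes are given;*

*(b) $(2/\delta)^{k+1}\varepsilon^{-2}\mathrm{poly}(n,p)$, if all CPT entries lie in $[\delta,1-\delta]$.* ■

The bound in (b) is polynomial when $k$ is fixed and $\delta\ge1/\mathrm{poly}(n)$. It is also polynomial when $\delta$ is fixed and $k=O(\log n)$.

Additivity of the score is needed only to make joins fast. At the price of a doubled exponent, other summaries of the parents can be used. This gives an approximate counterpart of the condition on subfunctions in de Colnet et al. (2024).

**Proposition 3.8** *Suppose that, in place of scores, we can compute in time $\mathrm{poly}(n,p)$ a label in $\{0,\dots,S-1\}$ for each node $v$, set $A\subseteq\mathcal P(v)$ and configuration $y$ of $A$. Suppose that configurations $y,y'$ of $A$ with equal labels satisfy $T_v(b\mid y,z)\le C\,T_v(b\mid y',z)$ for all $b$ and all configurations $z$ of $\mathcal P(v)\setminus A$. Then an $\varepsilon$-estimate for* PROB *can be computed in expected time $(2CS)^{2k+2}\varepsilon^{-4}\mathrm{poly}(n,p)$.*

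**Proof:** Let coordinate $w$ of $\mathrm{sig}_i(\beta)$ be the label of the restriction of $\beta$ to $\mathcal P(w)\cap H_i$. In Part 1, an introduced node receives the label of the empty configuration. Part 2 is unchanged. In Part 3, create an item for every pair of samples of $j$ and $j'$ with the same $\alpha$, weighted by the product of their shares of mass. Then group and draw as in Part 2.

Property (R) holds. The hypothesis on labels replaces (2) in Lemma 3.2, so Lemma 3.3 holds as well. By (3), a join creates at most $(17n\Lambda/\varepsilon^2)^2$ items. Each join contributes a further factor $m_jm_{j'}$ to the common denominator, so the numbers still have polynomial length. ■

### 3.6 A DETERMINISTIC ALGORITHM FOR EXACT SYMMETRY

Suppose all $C_v=1$. Then $\varphi_v(x)=f_v(x_v,s_v(x_{\mathcal P(v)}))$ for a table $f_v$ with $2S_v$ entries. We assume that these tables are listed in the input, with zeros at unattained scores. Let $N=\sum_vS_v$, so that $N\ge n$.

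**Theorem 3.9** *For fixed $k\ge1$, if all $C_v=1$ and the CPTs are listed by score, then* PROB *and* INF *can be solved exactly with $O(N^{k+1})$ arithmetic operations on rationals of length $\mathrm{poly}(N,p)$. This is $O(n^{k+1})$ for symmetric CPTs, and $O(n^{r(k+1)})$ for $r$-symmetric CPTs with $r$ fixed.*

**Proof:** The Vandermonde matrix $(z^s)$, with $1\le z\le S_v$ and $0\le s<S_v$, can be inverted by Lagrange interpolation in $O(S_v^2)$ operations. We thus obtain rationals $\psi_v(b,z)$ such that $f_v(b,s)=\sum_{z=1}^{S_v}\psi_v(b,z)z^s$ for all $b$ and $s$. Substituting in (1) gives

$$DZ=\sum_{(x_v,z_v)_{v\in V}}\ \prod_{v\in V}\psi_v(x_v,z_v)\prod_{(u,v)\in E}z_v^{\,a_{uv}(x_u)} .$$

This is a sum of products of node and edge factors on the unmoralized graph, in which variable $v$ has $2S_v$ values. All the factors can be built in $O(N^2)$ operations.

Apply variable elimination (Dechter, 1999) in an order of induced width at most $k$, obtained from the decomposition. Keep at most one factor per scope, by multiplying each new factor into any existing factor with the same scope. Let $B_v$ consist of $v$ and its neighbors at the time $v$ is eliminated, so $|B_v|\le k+1$. At most $2^k$ factors involve $v$ at that time. Eliminating $v$ therefore costs $O(2^k\prod_{w\in B_v}2S_w)$ operations.

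The sets $B_v$ are distinct, because $v$ is the first member of $B_v$ to be eliminated. Hence

$$\sum_v\prod_{w\in B_v}2S_w\ \le\ \sum_{h=1}^{k+1}\Big(\sum_w2S_w\Big)^h=O(N^{k+1}).$$

Every entry computed during elimination is a sum of at most $\prod_v2S_v$ products, each using any original factor at most once. The product of the Vandermonde determinants is a common denominator. So all lengths are polynomial in $N$ and $p$.

Finally, for $r$-symmetric CPTs, $N\le\sum_v(|\mathcal P(v)|+1)^r\le(|E|+n)^r\le((k+1)n)^r$. ■

## 4 HARDNESS RESULTS

Rosenkrantz et al. (2014) showed that exact inference with unrestricted concise CPTs is #P-hard on trees. We first note that an arbitrarily small amount of asymmetry already has this effect. This explains why Theorem 3.6 is approximate and randomized.

**Proposition 4.1** *Fix $C>1$, and consider directed stars with $(1,C)$-symmetric CPTs.*

*(a) If the CPTs are given by circuits, exact* PROB *is #P-hard.*

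*(b) For some $\varepsilon>0$ depending only on $C$, every deterministic query algorithm with relative error $\varepsilon$ needs at least $2^{n-2}$ queries.*

**Proof:** Choose a rational $\eta\in(0,1/2)$ with $1/(1-2\eta)\le C$. Let the center have $n-1$ parents, each a **fair root**: a parentless node that equals 1 with probability $1/2$. For a Boolean function $f$, give the center the CPT $T(1\mid y)=1/2+\eta f(y)$, which is $(1,C)$-symmetric. Observe the center to be 1. Then $Z=1/2+\eta\,|f^{-1}(1)|/2^{n-1}$, and (a) follows by reduction from #SAT.

For (b), suppose an algorithm makes fewer than $2^{n-2}$ queries when $f\equiv0$. It returns the same answer when $f$ is 1 at exactly the unqueried points. The two values of $Z$ differ by a factor greater than $1+\eta$, so one of the answers has relative error greater than $\eta/3$. ■

The next theorem shows that the costs of the score and of the asymmetry must be multiplied, as they are in Theorem 3.6.

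**Theorem 4.2** *Let $k\ge2$, $C\ge2$ and $\ell\ge0$ be integers, and let $S=2^{\ell+1}-1$. Suppose a randomized query algorithm returns a $\frac12$-estimate for* PROB *on every BN given with a decomposition of width at most $k$ and scores making all CPTs $(S,C)$-symmetric. Then on some such BN, with $n=O(k^2\log^2(CS))$ and $p=O(\log(CS))$, its expected number of queries is at least*

$$\frac14\,C^k\Big(\frac{S+1}2\Big)^{k-1}.$$

**Proof:** Put $m=\ell(k-1)+2$ and $d=\lceil k\log_2C\rceil-1$, so that $C^k/2\le2^d\le C^k-1$.

*The graph.* There are hubs $h_1,\dots,h_{km}$, all observed to be 1. There are blocks $Y_1,\dots,Y_{km+k-1}$ of $\ell$ fair roots each, and blocks $R_1,\dots,R_m$ of $d$ fair roots each. The parents of $h_i$ are the nodes of $Y_i,\dots,Y_{i+k-1}$ and of $R_{\lceil i/k\rceil}$. The number of nodes is as claimed.

The children of any root lie among $k$ consecutive hubs. Take the path whose bags are the windows of $k$ consecutive hubs. For each root, attach to a window containing its children a new bag, consisting of that window and the root. This decomposition has width $k$.

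*The CPTs.* Read the configuration of $Y_i$ as a binary number $y_i$. Give $h_i$ the score $y_i+(2^\ell-1-y_{i+k-1})$. It lies in $\{0,\dots,S-1\}$, and it equals $2^\ell-1$ exactly when $y_i=y_{i+k-1}$.

The *key* of a parent configuration of $h_i$ is a pair $(y,z)$. Here $y$ lists $y_i,\dots,y_{i+k-2}$ in the order of their indices modulo $k-1$, and $z$ is the configuration of $R_{\lceil i/k\rceil}$. There are $Q=2^{\ell(k-1)+d}$ keys.

In the network $G_0$, hub $h_i$ equals 1 with probability $1/(C+1)$ if $y_i=y_{i+k-1}$, and with probability 0 otherwise. For a key $\kappa$, the network $G_\kappa$ raises the value $1/(C+1)$ to $C/(C+1)$ at parent configurations with key $\kappa$, in every hub. All these CPTs are $(S,C)$-symmetric. The networks have the same explicit input and differ only in their answers to queries.

*The gap.* Let $Z^{(0)}$ and $Z^{(\kappa)}$ be the probabilities of the observation, where $\kappa=(y^*,z^*)$. Only sequences $(y_i)$ of period $k-1$ contribute. There are $2^{\ell(k-1)}$ of them, and they contribute equally to $Z^{(0)}>0$.

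For one of these sequences, every hub sees $y=y^*$. For that sequence, each block $R_j$ independently equals $z^*$ with probability $2^{-d}$, in which case its $k$ hubs together gain a factor $C^k$. The contribution of the sequence is thus multiplied by $(1+2^{-d}(C^k-1))^m\ge2^m$. Hence

$$Z^{(\kappa)}\ge2^{m-\ell(k-1)}Z^{(0)}=4Z^{(0)}.$$

*The queries.* The output is at most $\frac32Z^{(0)}$ with probability at least $3/4$ on $G_0$, and with probability at most $1/4$ on $G_\kappa$. With the same random bits, the two runs coincide until a configuration with key $\kappa$ is queried. So the run on $G_0$ queries key $\kappa$ with probability at least $1/2$. This holds for every $\kappa$, and each query has at most one key. The expected number of queries on $G_0$ is therefore at least $Q/2\ge C^k2^{\ell(k-1)}/4$. ■

For fixed $k$, these networks have size polylogarithmic in $CS$. Consequently, a query bound of the form $C^aS^b\,\mathrm{poly}(n,p)$ requires $a\ge k$ and $b\ge k-1$. Theorem 3.6 achieves $a=b=k+1$.

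The remaining factor $n^2/\varepsilon^2$ in our query bound is also needed, up to logarithmic factors, already when $k$, $C$ and $S$ are constants.

**Proposition 4.3** *Let $m\ge40$ and $\varepsilon\le1/2$. Computing an $\varepsilon$-estimate for* PROB *requires $\Omega(m^2/\varepsilon^2)$ queries in the worst case on forests with $O(m\log(m/\varepsilon))$ nodes and all CPT entries in $[1/3,2/3]$.*

**Proof:** Let $\gamma=20\varepsilon/m\le1/4$ and $\ell=\lceil\log_2(400m/\gamma^2)\rceil$. Take $m$ disjoint stars, each with $\ell$ fair roots as the parents of a center observed to be 1. Set each entry $T(1\mid y)$ of each center independently to $2/3$ with probability $\theta$, and to $1/3$ otherwise. Here $\theta$ is either $1/2$ or $1/2+\gamma$.

If $\theta_i$ is the fraction of these entries equal to $2/3$ in star $i$, then $Z=\prod_i(1+\theta_i)/3$. By Chebyshev's inequality and a union bound, all $\theta_i$ are within $\gamma/4$ of $\theta$ with probability at least $0.99$. The resulting ranges of $Z$ for the two values of $\theta$ are separated by a factor of at least

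$$\Big(\frac{3/2+3\gamma/4}{3/2+\gamma/4}\Big)^m\ge(1+\gamma/4)^m\ge1+5\varepsilon>\frac{1+\varepsilon}{1-\varepsilon}.$$

An $\varepsilon$-estimate thus identifies $\theta$ with probability at least $0.74$. Each query reveals at most one new toss of a coin with bias $\theta$, and the two coins have Kullback–Leibler divergence $O(\gamma^2)$. By Pinsker's inequality, $\Omega(\gamma^{-2})$ queries are needed. ■

## 5 CONCLUSIONS

On BNs whose unmoralized graph has bounded treewidth, randomized inference with small relative error remains polynomial when the CPTs are $r$-symmetric, with known classes, only up to a polynomial factor. When the entries are bounded away from 0 and 1, symmetry can be dropped altogether. In the query model, our exponents of $C$ and $S$ are within 2 of the best possible.

Two questions remain. The first is to close the gap between Theorems 3.6 and 4.2. The second is whether an explicit description of the CPTs permits smaller exponents, since query lower bounds do not apply in that setting. In particular, we do not claim that the exponent in Theorem 3.9 is optimal, and recent algorithms for hyperclique detection (Fischer, 2026) suggest a way to try to reduce it.
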